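# Penalized Moment Models without Normality: Sharp Divergence Penalties and a Converse to Gelbrich's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Kwon penalize an alternative model of asset returns through its mean and covariance, and they relate this to penalizing its distribution by assuming normality. We ask what remains of the relation when only moments are known. For convex $f$ of class $C^2$, we determine exactly when a spectral formula gives the least $f$-divergence between laws on $\mathbb R^n$ for all prescribed means and nonsingular covariances. The condition lies between matrix convexity of orders $n+1$ and $n$, and it covers relative entropy. However, no such divergence with $f''(1)>0$ reduces exactly to a mean–covariance penalty. We then consider every continuous transport cost that vanishes only on the diagonal. We pair it with any finite-dimensional space of locally Lipschitz moment functions that contains the affine functions and a strictly convex function, and is spanned by nonnegative functions. An exact reduction for all reference moments forces the cost to be a squared Mahalanobis distance and every moment function to have degree at most two. If only convex piecewise-linear portfolio losses matter, a convex, superlinear, translation-invariant cost can be replaced by a mean–covariance penalty if and only if it is a squared norm.

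**Keywords** Model uncertainty · Penalty method · $f$-divergence · Optimal transport · Matrix convexity

## 1 Introduction

An investor who distrusts a reference model can consider every alternative and discount it by its discrepancy from the reference. In the classical approach the discrepancy is measured between distributions, usually by relative entropy. Since a reference distribution is seldom available, Li and Kwon [9] measure it between means and covariances. Their Remark 1 and Appendix A.1 connect the two approaches through the relative entropy of two normal laws.

Normality, however, is the kind of assumption that a moment model is meant to avoid. We therefore ask: *when only moments are known, which moment penalty does a distribution penalty induce, and when is nothing lost in passing from one to the other?* We study this question for $f$-divergences and for transport costs.

For divergences, the induced penalty is the least divergence compatible with two means and two covariances. For a single asset, Nishiyama and Sason [14] showed that the least relative entropy is attained on two points when the means differ. Nishiyama [13] showed that, among $\alpha$-divergences, this property holds exactly for $-1\le\alpha\le2$. For operator convex $f$, Bach [1] gave a spectral lower bound in terms of moment matrices, based on the maximal divergence studied by Matsumoto [10]. For such $f$, our formula can be obtained by combining that bound with Matsumoto's simultaneous diagonalization. Theorem 1 goes further and gives a necessary and sufficient condition on $f\in C^2$ in each fixed dimension.

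For transport costs, Gelbrich's theorem [5] implies that the quadratic cost reduces to means and covariances without loss. Nguyen, Shafiee, Filipović, and Kuhn [12] build a theory of robust risk measurement on it. These works start from the quadratic cost. One might hope that another cost would serve another set of moments, such as four moments or the partitioned moments of [9, Section 4.2]. Theorem 2 excludes this under assumptions (A1)–(A3) below. The cost is not assumed to be symmetric, convex, differentiable or translation invariant. We know of no earlier converse in which the cost itself is unknown.

Section 2 defines induced penalties. Section 3 presents the two main theorems. Section 4 treats other moment structures and the portfolio losses of [9]. The longer proofs are in the appendix.

## 2 From Distribution Penalties to Moment Penalties

### 2.1 Motivation

Let $\mathcal F$ be a finite-dimensional space of functions on $\mathbb R^n$ that contains the constants. We consider laws under which its members are integrable, and write $m(Q)$ for the vector of expectations of a basis. The space $\mathcal F_2$ of polynomials of degree at most two corresponds to the mean and covariance $(\mu,\Sigma)$.

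Suppose that an investor measures discrepancy by $D(Q,P)$ but knows only that the reference satisfies $m(P)=m_0$. As in [3], an alternative $Q$ is then charged its discrepancy from the set of references,

$$H(Q\mid m_0):=\inf\{D(Q,P): m(P)=m_0\}.$$

For a loss function $G$ and a set $\mathcal X$ of portfolios, the penalized problem is

$$\inf_{x\in\mathcal X}\ \sup_Q\ \{E_Q[G(w^Tx)]-kH(Q\mid m_0)\}.\tag{1}$$

### 2.2 Induced Penalties

The largest function of the moments that lies below $H$ is the *induced penalty*

$$\Pi(m\mid m_0):=\inf\{D(Q,P): m(Q)=m,\ m(P)=m_0\}.$$

Replacing $H$ by $\Pi$ in (1) gives a conservative approximation that is penalized through moments alone. We call $D$ *exact for $\mathcal F$* if $H(Q\mid m_0)=\Pi(m(Q)\mid m_0)$ for all $Q$ and all attainable $m_0$.

We use two kinds of discrepancy.

- For convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, let $D_f(Q,P)=\int p\,f(q/p)$. Here $p,q$ are densities with respect to a common measure, and the integrand is extended by lower semicontinuity.
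- A *cost* is a continuous function $c:\mathbb R^n\times\mathbb R^n\to[0,\infty)$ with $c(w,u)=0$ if and only if $w=u$. Let $D_c(Q,P)$ be the infimum of $E[c(w,u)]$ over couplings of $w\sim Q$ and $u\sim P$.

## 3 Induced Penalties and Their Exactness

### 3.1 Penalties via $f$-Divergences

Let $\mathcal F=\mathcal F_2$. Put $\tilde w=(1,w)$ and $e=(1,0,\dots,0)$, both regarded as columns. The moments are recorded by

$$A=E_Q[\tilde w\tilde w^T],\qquad B=E_P[\tilde w\tilde w^T].$$

These matrices are positive definite exactly when the covariances $\Sigma$ and $\Sigma_0$ are. We write $\Pi_f(A\mid B)$ for the induced penalty and extend it to all $A,B\succ0$ by allowing finite positive measures. Define

$$S_f(A\mid B):=e^TB^{1/2}f\big(B^{-1/2}AB^{-1/2}\big)B^{1/2}e .$$

**Lemma 1** *On pairs of positive definite matrices, $\Pi_f$ is finite, convex and positively homogeneous, and $\Pi_f\le S_f$. If $Q$ and $P$ have such moment matrices and are carried by the same $n+1$ points, then $D_f(Q,P)=S_f(A\mid B)$.*

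*Proof* There is a factorization

$$B=VV^T,\qquad A=V\operatorname{diag}(\lambda_0,\dots,\lambda_n)V^T\tag{2}$$

with $V$ square. In every such factorization, $B^{-1/2}V$ is orthogonal and diagonalizes $B^{-1/2}AB^{-1/2}$. Hence, with $\xi=V^Te$,

$$S_f(A\mid B)=\sum_i\xi_i^2f(\lambda_i).\tag{3}$$

A pair $P=\sum_i p_i\delta_{w_i}$, $Q=\sum_i\lambda_ip_i\delta_{w_i}$ on $n+1$ points gives a factorization with columns $\sqrt{p_i}\,\tilde w_i$, and its divergence is (3). Conversely, every factorization with all $\xi_i\ne0$ comes from such a pair, up to the signs of its columns. Perturbing $V$ shows that $\Pi_f\le S_f$ on a dense set.

Since $D_f$ is sublinear in $(Q,P)$, so is $\Pi_f$, and Jensen's inequality gives $\Pi_f>-\infty$. A convex function that is finite on a dense subset of an open convex set is finite and continuous on that set. As $S_f$ is continuous, the inequality holds everywhere. □

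Thus $S_f$ is generically the divergence of one pair of laws on $n+1$ points, and this pair does not depend on $f$. The next theorem determines when it is optimal. Brackets denote divided differences.

**Theorem 1** *Let $n\ge1$, and let $f\in C^2(0,\infty)$ be convex with $f(1)=0$. Then $\Pi_f=S_f$ for all means and all nonsingular covariances in $\mathbb R^n$ if and only if*

$$\big(f[\lambda_i,\lambda_j,t]\big)_{i,j=0}^n\succeq0\quad\text{for all } t,\lambda_0,\dots,\lambda_n>0\text{ with }\min_i\lambda_i\le1\le\max_i\lambda_i.\tag{K$_n$}$$

*Proof* Assume (K$_n$), and let $Q,P$ be probability measures with moment matrices $A,B\succ0$. Suppose first that $r=dQ/dP$ exists and takes values in a compact subset of $(0,\infty)$. Use (2) and put $y=V^{-1}\tilde w$. Then

$$\sum_i\xi_iy_i=1,\qquad E_P[y_iy_j]=\delta_{ij},\qquad E_P[y_iy_j(r-\lambda_i)]=0 .$$

Newton's formula reads

$$f(r)=f(\lambda_i)+f[\lambda_i,\lambda_j](r-\lambda_i)+f[\lambda_i,\lambda_j,r](r-\lambda_i)(r-\lambda_j).$$

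Multiply it by $\xi_i\xi_jy_iy_j$, sum over $i,j$, and take expectations under $P$. This gives

$$D_f(Q,P)-S_f(A\mid B)=E_P\sum_{i,j}\eta_i\eta_j\,f[\lambda_i,\lambda_j,r],\qquad \eta_i=\xi_iy_i(r-\lambda_i).\tag{4}$$

Both measures have mass one, so $\sum_i\xi_i^2=\sum_i\xi_i^2\lambda_i=1$. Therefore $\min_i\lambda_i\le1\le\max_i\lambda_i$, and (4) is nonnegative.

For general $Q,P$, put $R=(Q+P)/2$ and apply this to $(1-\varepsilon)(Q,P)+\varepsilon(R,R)$. The likelihood ratio of this pair is bounded away from $0$ and $\infty$, and its divergence is at most $(1-\varepsilon)D_f(Q,P)$. Letting $\varepsilon\downarrow0$ gives $D_f\ge S_f$. Lemma 1 gives $\Pi_f=S_f$.

Conversely, assume the equality. Take distinct $\lambda_i$ with $\min_i\lambda_i<1<\max_i\lambda_i$. Choose $p_i>0$ with $\sum_i p_i=\sum_i p_i\lambda_i=1$, and affinely independent points $w_0,\dots,w_n$. Let $A,B$ be the moment matrices of $Q=\sum_i\lambda_ip_i\delta_{w_i}$ and $P=\sum_i p_i\delta_{w_i}$.

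By Lemma 1, $\Pi_f$ has a linear minorant that is tight at $(A,B)$. On a pair of measures $(Q',P')$ this minorant takes the value $\int g\,dQ'+\int h\,dP'$, for some $g,h\in\mathcal F_2$. Adding $(t\delta_w,\delta_w)$ to a pair of measures adds at most $f(t)$ to its divergence. Hence

$$f(t)-tg(w)-h(w)\ge0\qquad\text{for all } t>0,\ w\in\mathbb R^n.\tag{5}$$

Since $\Pi_f(A\mid B)=\sum_i p_if(\lambda_i)$, equality holds in (5) at every $(\lambda_i,w_i)$.

Let $\theta_0,\dots,\theta_n$ be the barycentric coordinates of $w$. Using $\sum_i\theta_i=1$, write the left side of (5) as $\theta^TN(t)\theta$, where $N_{ij}(t)=f(t)-\ell_{ij}(t)$ and $\ell_{ij}=\ell_{ji}$ is affine. Scaling and continuity give $N(t)\succeq0$.

Now $N_{ii}(\lambda_i)=0$, so $\ell_{ii}$ is the tangent to $f$ at $\lambda_i$. Moreover, the whole $i$th row of $N(\lambda_i)$ vanishes, so $\ell_{ij}$ is the secant through $\lambda_i$ and $\lambda_j$ when $i\neq j$. Consequently

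$$N_{ij}(t)=(t-\lambda_i)(t-\lambda_j)f[\lambda_i,\lambda_j,t].$$

This proves (K$_n$) for these nodes and for $t\notin\{\lambda_i\}$. The remaining cases follow by continuity. □

Recall that $f$ is *matrix convex of order $N$* if $X\mapsto f(X)$ is convex in the semidefinite order on positive definite $N\times N$ matrices. It is *operator convex* if this holds for every $N$.

**Corollary 1** *Let $f$ be as in Theorem 1. Matrix convexity of order $n+1$ implies* (K$_n$)*, which implies matrix convexity of order $n$. Hence the spectral formula holds in all dimensions if and only if $f$ is operator convex. For $f(t)=(t^\alpha-1)/(\alpha(\alpha-1))$ with $\alpha\ne0,1$, it holds in any one given dimension if and only if $-1\le\alpha\le2$.*

*Proof* See Appendix A.1.

We can now give the counterpart, without normality, of the formula in [9, Appendix A.1].

**Corollary 2** *Let $\Sigma,\Sigma_0\succ0$ and $\Delta=\mu-\mu_0$.*

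*(a) The penalty induced by relative entropy is*

$$\int_0^1 s\,\Delta^T\big(s\Sigma_0+(1-s)\Sigma+s(1-s)\Delta\Delta^T\big)^{-1}\Delta\;ds.\tag{6}$$

*(b) For every convex $f$ with $f(1)=0$, the induced penalty vanishes whenever $\mu=\mu_0$. If also $f\in C^2$ and $f''(1)>0$, then $D_f$ is not exact for $\mathcal F_2$, and the failure occurs at every reference with $\Sigma_0\succ0$.*

*Proof* (a) Let $f_s(t)=(t-1)^2/(s+(1-s)t)$. Then

$$S_{f_s}(A\mid B)=e^T(A-B)\big(sB+(1-s)A\big)^{-1}(A-B)e .$$

Here $(A-B)e=(0,\Delta)$, and the lower right block of the inverse is the inverse matrix in (6). The function $t\log t-t+1=\int_0^1sf_s(t)\,ds$ is operator convex, so Corollary 1 applies.

(b) If $\Delta=0$, then $Ae=Be$. Thus $B^{1/2}e$ is an eigenvector of $B^{-1/2}AB^{-1/2}$ with eigenvalue $1$, and $0\le\Pi_f\le S_f=0$.

If $f''(1)>0$, then $f(t)-f'(1)(t-1)\ge\varepsilon(t-1)^2/(t+1)$ for some $\varepsilon>0$. By Cauchy–Schwarz, $D_f\ge\frac\varepsilon2(\int|q-p|)^2$. Let $Q$ have moments $(\mu_0,2\Sigma_0)$. If $H(Q\mid m_0)=0$, then $Q$ is a total variation limit of laws with moments $(\mu_0,\Sigma_0)$. Truncation then gives $E_Q|w-\mu_0|^2\le\operatorname{tr}\Sigma_0$, which is false. □

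**Remark 1** The functions $f_1$ and $f_0$ induce $\Delta^T\Sigma_0^{-1}\Delta$ and $\Delta^T\Sigma^{-1}\Delta$. The first is the mean discrepancy used in the experiments of [9], and the second is a penalty of Ding, Huang, and Wang [4]. In contrast, no $f$-divergence induces a charge for a change of covariance alone. In [9, Appendix A.1] that charge comes from normality.

**Example 1** The univariate result [14] can be applied to each portfolio return $w^Tx$. We show that (6) can exceed the best of these bounds by a factor arbitrarily close to $n$.

Put $\kappa(v)=\int_0^1 sv/(s+(1-s)v)\,ds$. Then $\kappa(v)\le1+\log v$ for $v\ge1$, and $\kappa(v)/\log v\to1$ as $v\to\infty$. Take

$$L_i=K^i,\qquad\Sigma_0=I,\qquad\Sigma=\operatorname{diag}(e^{L_i}),\qquad\Delta_i=\varepsilon\,(e^{L_i}/L_i)^{1/2}.$$

As $\varepsilon\to0$, (6) divided by $\varepsilon^2$ tends to $\sum_i\kappa(e^{L_i})/L_i$. This tends to $n$ as $K\to\infty$.

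Scale $x$ so that $\zeta_i=x_ie^{L_i/2}$ is a unit vector, and put $v=1/|x|^2\ge1$. The univariate bound is at most $\varepsilon^2(\sum_j\tau_j)^2$, where $\tau_j\ge0$ and $\tau_j^2=\zeta_j^2(1+\log v)/L_j$. For every $j$ we have $\log v\le L_j+\log\zeta_j^{-2}$.

Let $i$ be the first index with $|\zeta_i|\ge1/K$. For $j<i$ we get $\tau_j^2\le\zeta_j^2+1/L_j=o(1)$. For $j\ge i$ we get $\tau_j^2\le(1+L_i+2\log K)/L_j$. Hence $\sum_j\tau_j\le1+o(1)$, uniformly in $x$.

### 3.2 Penalties via Transport Costs

We now let both the cost and the moments vary. We assume the following.

- (A1) The members of $\mathcal F$ are locally Lipschitz.
- (A2) $\mathcal F$ contains the affine functions and some strictly convex function $\omega$.
- (A3) $\mathcal F$ is spanned by its nonnegative members.

Assumption (A2) says that the investor records the means and at least one strictly convex measure of dispersion. Assumption (A3) excludes, for example, polynomial moments that stop at an odd degree.

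**Theorem 2** *Let $c$ be a cost and let $\mathcal F$ satisfy* (A1)–(A3)*. If $D_c$ is exact for $\mathcal F$, then*

$$\mathcal F\subseteq\mathcal F_2\qquad\text{and}\qquad c(w,u)=(w-u)^TM(w-u)\ \text{ for a constant }M\succ0 .$$

*Conversely, every cost of this form is exact for $\mathcal F_2$.*

*Proof* See Appendix A.2 for the first assertion. The converse is known. A linear change of variables reduces it to $M=I$. Gelbrich's theorem ([5]; see [12, Theorems 1 and 2]) states that

$$D_c(Q,P)\ge|\mu-\mu_0|^2+\operatorname{tr}\big(\Sigma+\Sigma_0-2(\Sigma^{1/2}\Sigma_0\Sigma^{1/2})^{1/2}\big).$$

If $\Sigma\succ0$, equality holds for a suitable affine image $P$ of $Q$ with moments $(\mu_0,\Sigma_0)$. For singular $\Sigma$, add vanishing Gaussian noise to $Q$ and use the triangle inequality for $D_c^{1/2}$. □

The proof of the first assertion has three stages. Exactness forces certain optimal transport maps to act linearly on $\mathcal F$. Those near the identity lie in a Lie group with open orbits, which makes the moment functions analytic. Finally, a moment function that vanished to third order at a suitable point would generate infinitely many independent ones.

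## 4 Variations and Extensions

### 4.1 Variations of Moment Structures

**Higher and Partitioned Moments** Assumptions (A1)–(A3) hold for each of the following families:

- all moments up to an even degree $d\ge4$;
- the means together with $E|w|^p$, where $p>1$ and $p\ne2$;
- the first and second moments of $(w^+,w^-)$, where $w_i^\pm=\max\{\pm w_i,0\}$.

By Theorem 2, no cost is exact for any of them. The last family is the one used in [9, Theorem 7].

**Partitioned Means** Strict convexity cannot be dropped from (A2). Let $\mathcal F$ be spanned by $1$ and the $w_i^\pm$, and take

$$c(w,u)=\|w-u\|_1=\sum_{i,\pm}|w_i^\pm-u_i^\pm|.$$

Then $D_c(Q,P)\ge\sum_{i,\pm}|E_Qw_i^\pm-E_Pu_i^\pm|$. If all $E_Qw_i^\pm>0$, rescaling each positive and negative part reaches any reference moments with equality. Every $Q$ is a $D_c$-limit of such laws, so this cost is exact.

### 4.2 Portfolio Losses

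Exactness is a property of the penalty itself. For the losses $G(z)=\max_{j\le J}\{a_jz+b_j\}$ of [9], one may ask only that the penalized values agree. This admits more costs. Take $\mathcal F=\mathcal F_2$, absorb $k$ into the cost, and put

$$\nu(G,x):=\sup_Q\{E_Q[G(w^Tx)]-H(Q\mid\mu_0,\Sigma_0)\}.$$

**Theorem 3** *Let $c(w,u)=h(w-u)$ be a cost with $h$ convex and $h(v)/|v|\to\infty$ as $|v|\to\infty$. Fix $\mu_0$ and $\Sigma_0\succ0$. There is a function $\Phi(\mu,\Sigma)\in[0,\infty]$ with*

$$\nu(G,x)=\sup_Q\{E_Q[G(w^Tx)]-\Phi(\mu_Q,\Sigma_Q)\}\tag{7}$$

*for all $x\in\mathbb R^n$ and all convex piecewise-linear $G$ if and only if $h=\|\cdot\|^2$ for some norm. In that case one may take*

$$\Phi(\mu,\Sigma)=\max_{\|y\|_*\le1}\Big\{\big(y^T(\mu-\mu_0)\big)^2+\big(\sqrt{y^T\Sigma y}-\sqrt{y^T\Sigma_0y}\big)^2\Big\}.\tag{8}$$

Sufficiency is close to the known projection property of Wasserstein balls [16]. The main content is necessity.

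*Proof* For a probability vector $p$, let $\bar a_p$ and $d_p$ be the mean and standard deviation of the slopes $a_j$ under $p$. Over laws with moments $(\mu,\Sigma)$,

$$\sup_Q E_Q[G(w^Tx)]=\max_p\big\{b^Tp+\bar a_p\,\mu^Tx+d_p\sqrt{x^T\Sigma x}\big\}.\tag{9}$$

For "$\le$", let $p$ be the law of the active index and use Cauchy–Schwarz. For "$\ge$", draw $j\sim p$ and let the return be $\mu^Tx+\sqrt{x^T\Sigma x}\,(a_j-\bar a_p)/d_p$; if $d_p=0$, use Jensen's inequality instead. This choice is admissible because every real law with mean $\mu^Tx$ and variance $x^T\Sigma x$ is the law of $w^Tx$ for some such $Q$ (Popescu [15]).

Fix $x\ne0$ and put $s_0=\sqrt{x^T\Sigma_0x}>0$. With $h^*$ the convex conjugate,

$$\sup_w\{G(w^Tx)-h(w-u)\}=\max_j\{a_ju^Tx+b_j+h^*(a_jx)\},$$

and the supremum is attained with $w-u$ in a fixed finite set. By (9), the two sides of (7) are $\max_p\{b^Tp+\Psi(p)\}$ and $\sup_p\{b^Tp+R(\bar a_p,d_p)\}$, where

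$$\Psi(p)=\bar a_p\,\mu_0^Tx+s_0d_p+\sum_jp_jh^*(a_jx),$$

$$R(a,d)=\sup_{\mu,\Sigma}\big\{a\,\mu^Tx+|d|\sqrt{x^T\Sigma x}-\Phi(\mu,\Sigma)\big\}.$$

Assume (7). Then the convex function $R$ is finite, and hence continuous. Since $b$ is arbitrary, the concave function $\Psi$ is the concave envelope of $p\mapsto R(\bar a_p,d_p)$ on the simplex. Thus each $p$ is a finite convex combination $\sum_l\theta_lp^l$, with all $\theta_l>0$, such that

$$\Psi(p)=\sum_l\theta_lR(\bar a_{p^l},d_{p^l})\le\sum_l\theta_l\Psi(p^l)\le\Psi(p).$$

Equality gives $d_p=\sum_l\theta_ld_{p^l}$. But

$$d_p^2=\sum_l\theta_ld_{p^l}^2+\sum_l\theta_l(\bar a_{p^l}-\bar a_p)^2,$$

so every $p^l$ has the same mean and standard deviation as $p$. Hence $\Psi(p)=R(\bar a_p,d_p)$.

The expectation of $a\mapsto h^*(ax)$ under a finitely supported law therefore depends only on two moments. As in Lemma 2(a) below, this function is a quadratic polynomial. It is nonnegative and vanishes at $0$, so $h^*(ax)=a^2h^*(x)$. It follows that $h(av)=a^2h(v)$ for all real $a$. Together with convexity and positivity, this makes $\sqrt h$ a norm.

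Conversely, let $h=\|\cdot\|^2$, so that $h^*=\|\cdot\|_*^2/4$, and use (8). Taking $y=x/\|x\|_*$ gives, for $d\ge0$,

$$R(a,d)\le a\,\mu_0^Tx+ds_0+\tfrac14\|x\|_*^2(a^2+d^2).$$

Choose $v$ with $\|v\|=1$ and $x^Tv=\|x\|_*$. Let $u$ have the reference moments, and put

$$w=u+\tfrac12\|x\|_*\big(a+d\,(u-\mu_0)^Tx/s_0\big)v .$$

The moments of $w$ satisfy $\Phi\le E\|w-u\|^2=\frac14\|x\|_*^2(a^2+d^2)$, so they attain the bound. Thus $R(\bar a_p,d_p)=\Psi(p)$ and (7) holds. For $x=0$, both sides equal $G(0)$. □

## 5 Conclusion and Future Work

Without normality, relative entropy induces the explicit penalty (6), but it does not charge for covariance alone and does not reduce exactly to moments. Among continuous transport costs and moments satisfying (A1)–(A3), exact reduction requires a Mahalanobis cost and moments of degree at most two. We have not classified exact pairs without a strictly convex moment, of which the partitioned means are one example. Nor have we treated discrepancies that both move and reweight mass.

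## A Appendix

### A.1 Connection with Matrix Convexity

We prove Corollary 1. Kraus's theorem [8] states that $f\in C^2$ is matrix convex of order $N$ if and only if $(f[\lambda_i,\lambda_j,\lambda_1])_{i,j=1}^N\succeq0$ for all $\lambda_1,\dots,\lambda_N>0$. Taking $\lambda_0=1$ and $t=\lambda_1$ in (K$_n$) gives matrix convexity of order $n$.

Now let $f$ be matrix convex of order $n+1$. We must free $t$ from the nodes, and we follow an idea of Heinävaara [6, 7]. Averaging the translates $f(\cdot+s)$ over small $s>0$, we may assume that $f$ is smooth. For distinct nodes, the relation

$$\frac{q(z)}{\prod_i(z-\lambda_i)}=\sum_i\frac{\eta_i}{z-\lambda_i}$$

is a bijection between real polynomials $q$ of degree at most $n$ and vectors $\eta\in\mathbb R^{n+1}$. Moreover,

$$\sum_{i,j}\eta_i\eta_jf[\lambda_i,\lambda_j,t]=(fq^2)[\lambda_0,\lambda_0,\dots,\lambda_n,\lambda_n,t].\tag{10}$$

For polynomial $f$, both sides equal $\frac1{2\pi \mathrm i}\oint f(z)\big(\sum_i\frac{\eta_i}{z-\lambda_i}\big)^2\frac{dz}{z-t}$. The general case follows by Hermite interpolation.

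By Kraus's theorem, (10) is nonnegative for $t=\lambda_0$. Fixing $q$ and letting the nodes coalesce gives $(fq^2)^{(2n+2)}\ge0$ everywhere. By the mean value theorem for divided differences, (10) is then nonnegative for every $t$. Continuity covers repeated nodes, so (K$_n$) holds.

The power functions in the corollary are operator convex for $-1\le\alpha\le2$ [2, Chapter V]. Conversely, (K$_n$) implies (K$_1$). Letting $t$ and both nodes tend to $1$ in (10) gives $(fq^2)^{(4)}(1)\ge0$ for every affine $q$. The discriminant condition is $4f'''(1)^2\le3f''(1)f^{(4)}(1)$, which reads $(\alpha-2)(\alpha+1)\le0$. □

### A.2 Proof of Theorem 2

Assume that $D_c$ is exact for $\mathcal F$. Choose points $w^1,\dots,w^N$ and a basis $\phi_1,\dots,\phi_N$ of $\mathcal F$ with $\phi_i(w^j)=\delta_{ij}$. Convergence in $\mathcal F$ is equivalent to convergence at these points.

Let $\mathcal C$ be the convex cone of $g\in\mathcal F$ with $g(w)\to-\infty$ as $|w|\to\infty$. For $u\in\mathbb R^n$, let $\beta_u$ be $\omega$ minus a supporting affine function at $u$. This function is convex, nonnegative and zero only at $u$, so $-\beta_u\in\mathcal C$.

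By (A3), the cone $\mathcal F_+$ of nonnegative members has nonempty interior. Since $\mathcal C-\mathcal F_+\subseteq\mathcal C$, so does $\mathcal C$. For $g\in\mathcal C$, put

$$g^c(w):=\max_u\{g(u)-c(w,u)\}.\tag{11}$$

#### A.2.1 Optimal maps preserve $\mathcal F$

**Lemma 2** *Let $g\in\mathcal C$.*

*(a) $g^c\in\mathcal F$.*

*(b) There is a selection $T_g(w)$ of maximizers in (11) such that $\psi\circ T_g\in\mathcal F$ for all $\psi\in\mathcal F$.*

*(c) As $t\downarrow0$, $T_{tg}(w)\to w$ for every $w$, and $(tg)^c/t\to g$ in $\mathcal F$.*

*Proof* (a) For finitely supported $Q$, we have $E_Qg^c=\sup_P\{E_Pg-D_c(Q,P)\}$. Group the laws $P$ by their moments. Exactness then shows that $E_Qg^c$ depends only on $m(Q)$.

The signed measure $\delta_w-\sum_i\phi_i(w)\delta_{w^i}$ annihilates $\mathcal F$. It is therefore a multiple of $Q-Q'$ for finitely supported laws with equal moments, and so it annihilates $g^c$. Hence $g^c=\sum_i g^c(w^i)\phi_i$.

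(b) The $N$ functions $g\mapsto g^c(w^i)$ are convex. By (a), the map $g\mapsto g^c\in\mathcal F$ is thus differentiable almost everywhere in the interior of $\mathcal C$.

Every maximizer $u$ in (11) gives a subgradient $\psi\mapsto\psi(u)$ of $g\mapsto g^c(w)$. At a point of differentiability the maximizer is therefore unique for every $w$, because $\mathcal F$ separates points. The derivative in direction $\psi$ is $\psi\circ T_g$, which thus lies in $\mathcal F$.

For general $g$, choose points of differentiability $g_j\to g$ in $g-\operatorname{int}\mathcal F_+$. Then $g(T_{g_j}w)\ge g_j(T_{g_j}w)\ge g_j(w)$, so $T_{g_j}w$ is bounded for each $w$. Pass to a subsequence that converges at $w^1,\dots,w^N$. Then $\psi\circ T_{g_j}$ converges in $\mathcal F$ for every $\psi$. Applied to the coordinate functions, this shows that $T_{g_j}$ converges pointwise. By continuity, the limit has the required properties.

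(c) The point $u_t=T_{tg}(w)$ satisfies $g(u_t)\ge g(w)$ and $c(w,u_t)\le t(\max g-g(w))$. It is therefore bounded, and its only possible limit point is $w$. Finally, $g(w)\le(tg)^c(w)/t\le g(u_t)$. □

**Lemma 3** *The function $c_u:=c(\cdot,u)$ belongs to $\mathcal F$ and depends continuously on $u$. For each $u$ there is a constant $C_u$ with $\beta_u\le C_uc_u$. For each $w$, $c(w,u)=o(|w-u|)$ as $u\to w$.*

*Proof* By Lemma 2(a), the function

$$\gamma_t:=-(-t\beta_u)^c=\min_{u'}\{t\beta_u(u')+c(\cdot,u')\}$$

belongs to $\mathcal F$, and $0\le\gamma_t\le c_u$. As $t\to\infty$ the minimizers tend to $u$, so $\gamma_t\to c_u$ pointwise. Hence $c_u\in\mathcal F$. Continuity in $u$ follows from that of $c$.

The subspace $\{\psi\in\mathcal F:|\psi|\le Cc_u\text{ for some }C\}$ is finite-dimensional, and hence closed. It contains $\gamma_t/t$, which tends to $\beta_u$ as $t\downarrow0$ by Lemma 2(c). This gives $C_u$.

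Finally, with $\psi=c_u-c_w$,

$$0\le c(w,u)\le c(w,u)+c(u,w)=\psi(w)-\psi(u).$$

As $u\to w$ we have $\psi\to0$ in $\mathcal F$. By (A1), the Lipschitz constant of $\psi$ on a fixed ball around $w$ tends to zero. □

#### A.2.2 The moment functions are analytic

**Lemma 4** *Every member of $\mathcal F$ is real analytic.*

*Proof* Put $\phi=(\phi_1,\dots,\phi_N)^T$. By (A2) there is a linear map $\pi$ with $\pi\phi(w)=w$. The set $\mathcal M=\phi(\mathbb R^n)=\{y:y=\phi(\pi y)\}$ is closed. Hence

$$\mathcal G=\{L\in GL_N(\mathbb R):L\mathcal M=\mathcal M\}$$

is a closed subgroup, and therefore an analytic Lie subgroup. It acts continuously on $\mathbb R^n$ by $L\cdot w=\pi L\phi(w)$.

For $g\in\mathcal C$, Lemma 2 gives $\phi\circ T_{tg}=L_t\phi$ with matrices $L_t\to I$. For small $t$ the matrix $L_t$ is invertible. Then $T_{tg}$ is continuous and injective, and its image is closed because $L_t\mathcal M$ is closed. By invariance of domain the image is also open. Thus $T_{tg}$ is onto, and $L_t\in\mathcal G$.

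Fix $w_0$ and a compact neighborhood $\mathcal U$ of $I$ in $\mathcal G$. We claim that $Z=\mathcal U\cdot w_0$ is a neighborhood of $w_0$.

Otherwise there are $u_j\to w_0$ with $u_j\notin Z$. Let $w_j$ minimize $\beta_{u_j}$ over $Z$. Subgradients of $\omega$ are locally bounded, so along a subsequence $\beta_{u_j}$ converges in $\mathcal F$ to a nonnegative function that vanishes only at $w_0$. Hence $w_j\to w_0$.

Write $w_j=K_j\cdot w_0$ with $K_j\in\mathcal U$. Along a further subsequence $K_j\to K$, and $K\cdot w_0=w_0$. Replacing $K_j$ by $K_jK^{-1}$, we may assume that $K_j\to I$.

Fix $j$ with $K_j$ in the interior of $\mathcal U$, and take $g=-\beta_{u_j}$. For a sufficiently small $t>0$ we have $L_tK_j\in\mathcal U$, so $T_{tg}(w_j)\in Z$. Since $w_j$ maximizes $g$ on $Z$, it follows that $(tg)^c(w_j)\le tg(w_j)$. By Lemma 3,

$$t\big(g(u)-g(w_j)\big)\le c(w_j,u)=o(|u-w_j|).$$

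On the other hand, concavity gives, for $0\le s\le1$,

$$g\big(w_j+s(u_j-w_j)\big)-g(w_j)\ge s\,\beta_{u_j}(w_j).$$

Here $\beta_{u_j}(w_j)>0$ because $w_j\ne u_j$. This contradiction proves the claim.

The orbit map $\rho(L)=L\phi(w_0)$ is analytic, and by equivariance it has constant rank. Since $\rho=\phi\circ\pi\rho$ and $\phi$ is locally Lipschitz, the differentials of $\rho$ and $\pi\rho$ have the same kernel. So $\pi\rho$ has constant rank. Its image has interior, so by Sard's theorem the rank is $n$. It therefore has an analytic right inverse $\sigma$ near $w_0$, and there $\phi=\rho\circ\sigma$ is analytic. □

#### A.2.3 Completion of the proof

Put $\Theta(u)=\nabla^2c_u(u)$, which is continuous by Lemmas 3 and 4. The map $\nabla\omega$ is continuous and injective, so its image is open. By Sard's theorem, the open set $\Omega=\{w:\nabla^2\omega(w)\succ0\}$ is nonempty. The inequality $\beta_u\le C_uc_u$ gives $\Theta\succ0$ on $\Omega$.

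*Step 1: a product on $\mathcal F$.* Let $g\in\mathcal C$, $w\in\Omega$ and $u_t=T_{tg}(w)$. The function $(tg)^c+c_{u_t}$ is minimized at $w$, and $\nabla c_{u_t}(u_t)=0$. Therefore

$$\nabla(tg)^c(w)=-\nabla c_{u_t}(w)=(\Theta(w)+o(1))(u_t-w).$$

By Lemma 2(c), $(u_t-w)/t\to\Theta(w)^{-1}\nabla g(w)$. For $\psi\in\mathcal F$, the members $(\psi\circ T_{tg}-\psi)/t$ of $\mathcal F$ thus converge pointwise on $\Omega$ to

$$\Gamma(g,\psi):=\nabla g^T\Theta^{-1}\nabla\psi .$$

Restriction to $\Omega$ is injective on $\mathcal F$, by analyticity. So this limit extends uniquely to a member of $\mathcal F$. Since $\mathcal C$ spans $\mathcal F$, we obtain a bilinear map $\Gamma:\mathcal F\times\mathcal F\to\mathcal F$. (For a given Riemannian metric, closure under such a product is familiar from the study of equidistant foliations [11].)

*Step 2: $\mathcal F$ is quadratic in suitable coordinates.* Fix $w_0\in\Omega$ and translate it to $0$. If $\psi\ne0$ vanishes at $0$ to order exactly $d\ge1$, then $\Gamma(\psi,\psi)$ vanishes to order exactly $2d-2$. For $d\ge3$, iteration would give infinitely many distinct orders, which contradicts $\dim\mathcal F<\infty$. Hence a member of $\mathcal F$ that is $o(|w|^2)$ is zero.

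The operator $\Lambda=\Gamma(c_0,\cdot)$ differentiates along the vector field

$$Y(w)=\Theta(w)^{-1}\nabla c_0(w)=w+o(|w|).$$

Let $\mathcal N$ consist of the members of $\mathcal F$ whose value and gradient vanish at $0$. For $\psi\in\mathcal N$ we have $\Lambda\psi-2\psi=o(|w|^2)$, so $\Lambda\psi=2\psi$.

For the coordinate functions, $Y_i=\Lambda w_i=w_i+r_i$ with $r_i\in\mathcal N$. The functions $z_i=w_i-r_i$ therefore satisfy $\Lambda z_i=z_i$. They are analytic coordinates near $0$, in which $\Lambda=\sum_i z_i\,\partial/\partial z_i$.

Comparing power series shows that every member of $\mathcal N$ is a quadratic form in $z$ near $0$. By analyticity, these identities hold on all of $\mathbb R^n$. In particular,

$$w=z+q(z),\qquad \beta_0=W(z),$$

where $q$ is a vector of quadratic forms and $W$ is a positive definite quadratic form.

*Step 3: these are the original coordinates.* The first identity shows that $w\mapsto z(w)$ is injective and proper, with invertible differential. It is thus a diffeomorphism of $\mathbb R^n$.

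Suppose that $q\ne0$, and choose $v$ such that $v^Tq$ is positive somewhere. For large $s$, the form $W-sv^Tq$ is not positive semidefinite. It is also nonsingular, because its determinant is a nonzero polynomial in $s$. Hence

$$W(z)-sv^T(z+q(z))=\beta_0(w)-sv^Tw$$

has a critical point and is unbounded below. This is impossible for a convex function of $w$. So $q=0$, $z=w$ and $\mathcal F\subseteq\mathcal F_2$.

*Step 4: the cost.* Now $\omega$ is a strictly convex quadratic, so $\Omega=\mathbb R^n$. Each $c_u$ is a nonnegative quadratic that vanishes at $u$, so

$$c(w,u)=\tfrac12(w-u)^T\Theta(u)(w-u).$$

Steps 2 and 3 apply at every $w_0$ and give $Y(w)=w-w_0$. In other words,

$$\Theta(w)(w-w_0)=\Theta(w_0)(w-w_0)\qquad\text{for all }w,w_0 .$$

Subtracting this from the case $w_0=0$ gives

$$\Theta(w)w_0=\Theta(0)w-\Theta(w_0)(w-w_0).$$

Thus $\Theta$ is affine in $w$. Since it is positive definite everywhere, it is constant. The theorem follows with $M=\Theta/2$. □
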